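# Functional Multi-Reference Alignment via Phase Synchronization: Minimax Exponents with Arbitrary Fourier Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a compactly supported function on $\mathbb R^d$ from $N$ randomly translated copies observed in Gaussian noise. For a nowhere vanishing Fourier transform of order $\|\omega\|^{-\beta}$, Al-Ghattas, Little, Sanz-Alonso and Sweeney proved the supremum-norm rate $N^{-(\beta-d)/(6\beta+2)}$. For noise of regularity $\gamma\ge0$, we raise the exponent to $(\beta-1)/(4(\beta-\gamma)+1)$ when $d=1$, and to $(\beta-d)/(4(\beta-\gamma))$ when $d\ge2$, capped at $1/2$. The Fourier transform may vanish, with no condition on the order or geometry of its zeros. For Matérn noise and $\beta-\gamma>\max(d,3/2)$, we prove that these exponents are minimax optimal over the resulting class in every dimension.

## 1. Introduction

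### 1.1. Aim

In functional multi-reference alignment (MRA), the data are

$$y_n(t)=f(t-\zeta_n)+\eta_n(t),\qquad t\in D=[-1,1]^d,\qquad 1\le n\le N.\tag{1.1}$$

The signal $f$ and the law of the shifts $\zeta_n$ are unknown. Al-Ghattas, Little, Sanz-Alonso and Sweeney [3] recover the Fourier transform $f^{\rm ft}$ by integrating Kotlarski's formula along rays. Errors accumulate along each ray, and the formula breaks down at a zero of $f^{\rm ft}$.

Our aim is to remove both obstacles and identify the best possible exponent. We use Kotlarski's formula only near the origin. Elsewhere we select frequencies at which $f^{\rm ft}$ is large, estimate the phase differences between neighbouring ones, and average these differences over many paths. Only first and second moments are used.

### 1.2. Comparison of rates

The table lists exponents $e$ for which the supremum-norm error is $O_{\mathbb P}(N^{-e})$, up to logarithms.

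| Result | Exponent | Zeros of $f^{\rm ft}$ |
|---|---|---|
| [3, Theorem 3.6] | $\frac{\beta-d}{6\beta+2}$ | none |
| Same proof, with the second bound of [3, Theorem 3.4] | $\frac{\beta-d}{4\beta+2}$ | none |
| [3, Theorem 4.7], $d=1$ | $\frac{\beta-1}{12\beta+8}$ | simple and separated |
| Theorem 3.3, $d=1$ | $\frac12\wedge\frac{\beta-1}{4(\beta-\gamma)+1}$ | arbitrary |
| Theorem 3.3, $d\ge2$ | $\frac12\wedge\frac{\beta-d}{4(\beta-\gamma)}$ | arbitrary |

The choice $\gamma=0$ already improves on the first three rows. The assumptions of [3] always permit some $\gamma>d/2$.

### 1.3. Earlier algorithms and recovery guarantees

For discrete MRA, recovery from two moments under an aperiodic shift law was established in [1]. Minimax rates for band-limited periodic signals appear in [4, 7], and [5] treats shifted periodic curves by deconvolving the mean. In the related problem of functional multi-target detection, [10] bounds the $L^2$ error by the bispectrum error to the power $(\beta-d/2)/(2\beta+1)$. That result assumes a nonvanishing transform and corresponds to the second row of the table. Deconvolution from repeated measurements without a nonvanishing assumption is studied in [6].

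Several of our tools come from earlier work. Propagating phases through large entries of a banded rank-one matrix is a phase retrieval technique from [8]. An exact sign symmetry of phase errors is used for the bispectrum in [7]. The role of dimension in synchronization on grids, and the erasure coupling in our lower bound, come from [2]; see also [13]. We construct flows by the random path method [11]. Bounding divergences by moment tensors, with Jensen's inequality in the denominator, follows [4].

### 1.4. Outline and main contributions

- Section 2 defines a signal class containing both classes of [3], and presents the algorithm.
- Section 3 proves the upper bound (Theorem 3.3). For squared-exponential noise and sufficiently large $\beta$ it gives the rate $N^{-1/2}$ (Corollary 3.5), whereas the exponent in [3, Theorem 3.6] is always below $1/6$.
- Section 4 proves lower bounds for all estimators (Theorem 4.4). For $d\ge3$, a shell of random Fourier signs hides the sign of the entire high-frequency part of the signal.
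- Section 5 states what remains open. The lemmas are proved in Appendices A–C.

## 2. Functional setting and synchronization algorithm

### 2.1. Problem setting

The shifts in (1.1) are i.i.d., centered, and supported in $[-\frac12,\frac12]^d$. They need not have a density. We write $p^{\rm ft}(\omega)=\mathbb Ee^{-i\omega\cdot\zeta}$. The noises are i.i.d. centered Gaussian processes with known covariance, independent of the shifts. We write $\eta(g)=\int\eta g$ and allow generalized processes such as white noise. Put

$$g^{\rm ft}(\omega)=\int g(t)e^{-i\omega\cdot t}dt,\qquad \langle\omega\rangle=1+\|\omega\|_2,\qquad \|g\|_{\mathcal W}=(2\pi)^{-d}\int|g^{\rm ft}|.$$

Then $\|g\|_\infty\le\|g\|_{\mathcal W}$. The proof of [3, Theorem 3.6] also proceeds by bounding this stronger norm.

**Assumption 2.1 (Signal).** Let $\beta>d$, $A\ge1$ and $R\ge0$. The signal belongs to the class $\mathcal F(\beta,A,R)$ of continuous real functions supported in $[-\frac12,\frac12]^d$ such that $f^{\rm ft}(0)=1$ and, for all $\omega\in\mathbb R^d$,

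$$|f^{\rm ft}(\omega)|\le A\langle\omega\rangle^{-\beta},\qquad \max_{\|\xi-\omega\|_2\le R}|f^{\rm ft}(\xi)|\ge A^{-1}\langle\omega\rangle^{-\beta}.$$

The case $R=0$ is [3, Assumption 3.3]. The case $R=1$ contains the vanishing model of [3, Section 4] for $\beta>1$. The case $R>0$ also contains normalized B-splines, which have multiple Fourier zeros, and the normalized bumps $(1-4\|t\|_2^2)_+^\nu$ with $\nu>(d-1)/2$, whose transforms vanish on infinitely many spheres.

**Assumption 2.2 (Noise).** There are $\sigma\ge1$ and $\gamma\in[0,\beta-d/2)$, with $\gamma-\frac12\notin\mathbb Z$, such that for all real $g\in C_c^\infty(\operatorname{int}D)$,

$$\operatorname{Var}\eta(g)\le\sigma^2\|g\|_{H^{-\gamma}}^2:=\frac{\sigma^2}{(2\pi)^d}\int|g^{\rm ft}(\omega)|^2(1+\|\omega\|_2^2)^{-\gamma}d\omega.\tag{2.1}$$

Equality in (2.1) defines Matérn noise, which is white when $\gamma=0$. Throughout, we set

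$$a=\beta-\gamma>\frac d2,\qquad \mu=\begin{cases}2a+\frac12,&d=1,\\2a,&d\ge2,\end{cases}\qquad \ell(k)=\begin{cases}k,&d=1,\\ \log(ek),&d\ge2.\end{cases}$$

Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d,\beta,\gamma,A,R$.

### 2.2. Second-order statistics on a frequency lattice

Fix a real $\phi\in C_c^\infty((-2,2)^d)$ equal to $1$ on $D$. The first lemma removes boundary effects and makes the noise independent across frequencies.

**Lemma 2.3 (Sequence model).**

(a) A known linear operation on $y_n$ produces $\tilde y_n^{\rm ft}(\omega)=e^{-i\omega\cdot\zeta_n}f^{\rm ft}(\omega)+\tilde\eta_n^{\rm ft}(\omega)$. Here $\tilde\eta_n^{\rm ft}$ is a smooth centered Gaussian field of known law, and $\mathbb E|\tilde\eta^{\rm ft}_n(\omega)|^2+\mathbb E\|\nabla\tilde\eta_n^{\rm ft}(\omega)\|_2^2\lesssim\sigma^2$.

(b) Let $\delta\in(0,1]$. On any finite subset of $\delta\mathbb Z^d$, adding independent Gaussian noise of known law to $\tilde y_n^{\rm ft}$ produces

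$$Y_n(\omega)=e^{-i\omega\cdot\zeta_n}f^{\rm ft}(\omega)+s(\omega)Z_n(\omega),\qquad s(\omega)=C_1\sigma\langle\omega\rangle^{-\gamma}.$$

The $Z_n(\omega)$ are i.i.d. standard complex Gaussians, and $C_1$ depends only on $d,\gamma,\delta$.

For $r\in(0,1]$ and an odd integer $M$, put $\delta=r/M$. The *cells*

$$Q_x=\delta\mathbb Z^d\cap\big(rx+[-r/2,r/2]^d\big),\qquad x\in\mathbb Z^d,$$

partition $\delta\mathbb Z^d$. The next lemma lets us avoid the zeros of $f^{\rm ft}$ without locating them.

**Lemma 2.4 (A large value in every cell).** For each $r\in(0,1]$ there are $M_0$ and $c_0>0$, depending only on $r,d,\beta,A,R$, such that for all odd $M\ge M_0$,

$$\max_{\omega\in Q_x}|f^{\rm ft}(\omega)|\ge c_0\langle x\rangle^{-\beta}\qquad\text{for all }f\in\mathcal F(\beta,A,R),\ x\in\mathbb Z^d.$$

Since $\|\nabla f^{\rm ft}\|_2\lesssim\|f\|_\infty\lesssim1$, we can fix $r\le1/(2d)$ so that $|f^{\rm ft}|\ge\frac12$ on $B=[-2r,2r]^d$ throughout the class. The Fourier transform of any probability measure on $[-\frac12,\frac12]^d$ also has modulus at least $\frac12$ on $B$. Differences of points in equal or adjacent cells lie in $B$. We now fix $M$, and hence $\delta$, as in Lemma 2.4.

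Let $V_k=\{x\in\mathbb Z^d:\|x\|_\infty\le k\}$, with nearest-neighbour edges oriented in the positive coordinate directions. For an edge $e=(x,x')$ and a function $\theta$ on vertices, put $(\nabla\theta)_e=\theta_{x'}-\theta_x$. For functions on edges, put $J\cdot\alpha=\sum_eJ(e)\alpha_e$.

**Lemma 2.5 (Flows).** For $x\in\mathbb Z^d$ with $k=\|x\|_\infty\ge1$, there is a real function $J_x$ on the edges of $V_k$ such that

$$J_x\cdot\nabla\theta=\theta_x-\theta_0\ \text{ for all }\theta,\qquad \sum_e|J_x(e)|\lesssim k,\qquad\sum_eJ_x(e)^2\lesssim\ell(k).$$

We set $J_0=0$.

### 2.3. Main algorithm

To simplify notation we use two batches of $N$ observations. Splitting a single sample in half changes only constants.

**Algorithm 1 (MRA via synchronization).** The input is the data and an integer cutoff $K\ge1$.

1. **Estimate $p^{\rm ft}$ near the origin.** From the first batch, form
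$$\check\Psi(\omega,\omega')=\frac1N\sum_n\tilde y_n^{\rm ft}(\omega)\overline{\tilde y_n^{\rm ft}(\omega')}-\mathbb E\,\tilde\eta^{\rm ft}(\omega)\overline{\tilde\eta^{\rm ft}(\omega')}.$$
For $\omega\in B\cap\delta\mathbb Z^d$, set
$$\hat p(\omega)=\Big(\frac1N\sum_n\tilde y_n^{\rm ft}(\omega)\Big)\exp\Big(-\int_0^1\frac{\nabla_1\check\Psi(t\omega,t\omega)\cdot\omega}{\check\Psi(t\omega,t\omega)\vee\frac14}\,dt\Big).$$

2. **Estimate second moments.** On the cells indexed by $V_K$, and for each batch $j=1,2$, set
$$\hat\Psi_j(\omega,\omega')=\frac1N\sum_{n\in\text{batch }j}Y_n(\omega)\overline{Y_n(\omega')}-s(\omega)^2\mathbf 1\{\omega=\omega'\}.$$

3. **Choose anchors.** Put $\omega_0=0$. For $x\in V_K\setminus\{0\}$, let $\omega_x$ maximize $\hat\Psi_1(\omega,\omega)$ over $Q_x$.

4. **Synchronize.** For the edges $e=(x,x')$ of $V_K$, choose real numbers
$$\alpha_e\equiv\arg\frac{\hat\Psi_2(\omega_{x'},\omega_x)}{\hat p(\omega_{x'}-\omega_x)}\pmod{2\pi}$$
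whose oriented sum around every unit square lies in $(-\pi,\pi)$. Set $\hat\theta_x=J_x\cdot\alpha$.

5. **Invert.** For $\omega\in Q_x$ and $x\in V_K$, set
$$\hat c(\omega)=\frac{e^{i\hat\theta_x}\,\hat\Psi_2(\omega,\omega_x)}{\hat p(\omega-\omega_x)\,\hat\Psi_2(\omega_x,\omega_x)^{1/2}}.$$
Output $\hat f(t)=\phi(t)\,(\delta/2\pi)^d\operatorname{Re}\sum_\omega\hat c(\omega)e^{i\omega\cdot t}$.

If a step is undefined, output $\hat f=0$. Step 4 needs no search: one may fix the representatives on a comb spanning tree, and the others are then forced one square at a time.

## 3. Theoretical guarantees

### 3.1. Error bound for Algorithm 1

Assumptions 2.1 and 2.2 are in force. For $\tau\ge1$, put $\rho=\sigma^2\sqrt{\tau/N}$. For batch $j$, define

$$p_j(\omega)=\frac1N\sum_{n\in\text{batch }j}e^{-i\omega\cdot\zeta_n},\qquad\Psi_j(\omega,\omega')=f^{\rm ft}(\omega)\overline{f^{\rm ft}(\omega')}\,p_j(\omega-\omega').$$

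Thus $\Psi_j$ is the conditional mean of $\hat\Psi_j$ given the shifts.

**Lemma 3.1 (Low frequencies).** If $\rho\le1$, then with probability at least $1-Ce^{-\tau}$ we have $|\hat p-p_2|\lesssim\rho$ on $B\cap\delta\mathbb Z^d$.

For $x\in V_K$, let

$$\Delta_{j,x}=1\wedge\Big(\langle x\rangle^{2\beta}\max|\hat\Psi_j(\omega,\omega')-\Psi_j(\omega,\omega')|\Big).$$

The maximum is over the boundedly many pairs with $\omega\in Q_x$ and $\omega'\in Q_{x'}$, where $x'\in V_K$ is equal or adjacent to $x$.

**Lemma 3.2 (Concentration and symmetry).** Conditionally on the shifts:

(a) $\mathbb P(\Delta_{j,x}>t)\le C\exp\big(-cNt^2\sigma^{-4}\langle x\rangle^{-4a}\big)$ for all $t>0$.

(b) If $\omega\ne\omega'$ and $\Psi_j(\omega,\omega')\ne0$, then the principal argument of $\hat\Psi_j(\omega,\omega')/\Psi_j(\omega,\omega')$ has a symmetric law.

Part (b) matters because any bias in the phase differences would add up over paths of length $K$.

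**Theorem 3.3 (Recovery in the spatial domain).** Suppose $\rho\le\frac12$. Put $\bar\rho=\rho$ if $d=1$, and $\bar\rho=\rho\sqrt{\log(1/\rho)}$ if $d\ge2$. For a sufficiently small constant $c_*$, let $K$ be the largest positive integer with

$$\rho^2K^{4a}\ell(K)\le c_*,\tag{3.1}$$

and take $\hat f=0$ if there is none. Then, with probability at least $1-Ce^{-\tau}$,

$$\|\hat f-f\|_\infty\le\|\hat f-f\|_{\mathcal W}\lesssim\begin{cases}\bar\rho^{\,(\beta-d)/\mu},&\mu>\beta-d,\\ \rho\log^{3/2}(1/\rho),&\mu=\beta-d,\\ \rho,&\mu<\beta-d.\end{cases}$$

The bound is uniform over $f\in\mathcal F(\beta,A,R)$ and over the shift law.

*Proof.* If (3.1) has no solution, then $\rho\gtrsim1$, and the claim follows from $\|f\|_{\mathcal W}\lesssim1$. Otherwise $\rho^2\le c_*$ and $K\asymp\bar\rho^{-1/\mu}$.

*Good events.* Let $\mathsf E_0$ be the event of Lemma 3.1. For a small constant $t_0$, let $\mathsf E_j=\{\max_x\Delta_{j,x}\le t_0\}$, $j=1,2$. We choose $c_*$ after $t_0$. Lemma 3.2(a) and (3.1) give

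$$\mathbb P(\mathsf E_j^c)\le CK^d\exp\big(-ct_0^2\,\tau\ell(K)/c_*\big)\le Ce^{-\tau},$$

since $\tau\ell(K)\ge(\tau+\log K)/2$. On $\mathsf E_1$, Lemma 2.4 gives

$$|f^{\rm ft}(\omega_x)|^2\ge(c_0^2-2t_0)\langle x\rangle^{-2\beta}\gtrsim\langle x\rangle^{-2\beta}\tag{3.2}$$

for $x\ne0$, while $f^{\rm ft}(\omega_0)=1$.

*An exact formula for the phase error.* Let $\theta_x$ be a real argument of $f^{\rm ft}(\omega_x)$, with $\theta_0=0$. For $e=(x,x')$, define the principal arguments

$$\varepsilon_e=\operatorname{Arg}\frac{\hat\Psi_2(\omega_{x'},\omega_x)}{\Psi_2(\omega_{x'},\omega_x)},\qquad\varepsilon_e'=\operatorname{Arg}\frac{p_2(\omega_{x'}-\omega_x)}{\hat p(\omega_{x'}-\omega_x)}.$$

We have $|\operatorname{Arg}(1+z)|\le\pi(1\wedge|z|)$, and $|p_2|\ge\frac12$ on $B$. Hence $|\varepsilon_e|\lesssim\Delta_{2,x'}$ on $\mathsf E_1$, and $|\varepsilon'_e|\lesssim\rho$ on $\mathsf E_0$.

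On $\mathsf E=\mathsf E_0\cap\mathsf E_1\cap\mathsf E_2$ we therefore have $|\varepsilon_e|+|\varepsilon'_e|<\pi/4$. So $\alpha^*=\nabla\theta+\varepsilon+\varepsilon'$ is an admissible choice in Step 4.

Let $\alpha$ be any admissible choice. Then $(\alpha-\alpha^*)/2\pi$ is integer valued. Its sum around a unit square is an integer of modulus less than one, hence zero. Every closed lattice path in a box is a sum of unit squares, so $(\alpha-\alpha^*)/2\pi$ is the gradient of an integer function. Lemma 2.5 now yields

$$\hat\theta_x-\theta_x\equiv J_x\cdot\varepsilon+J_x\cdot\varepsilon'\pmod{2\pi},\qquad|J_x\cdot\varepsilon'|\lesssim\rho\langle x\rangle.\tag{3.3}$$

*Coefficient errors.* The formula for $\hat c(\omega)$ returns $f^{\rm ft}(\omega)$ when $(\hat\theta,\hat\Psi_2,\hat p)$ is replaced by $(\theta,\Psi_2,p_2)$. By (3.2) and (3.3), on $\mathsf E$,

$$\sum_{x\in V_K}\sum_{\omega\in Q_x}|\hat c(\omega)-f^{\rm ft}(\omega)|\lesssim S:=\sum_{x\in V_K}\langle x\rangle^{-\beta}\big(|J_x\cdot\varepsilon|+\Delta_{2,x}+\rho\langle x\rangle\big).$$

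*Stochastic bound.* Condition on the first batch and on all shifts, and suppose $\mathsf E_1$ holds. We do not condition on $\mathsf E_2$. By Lemma 3.2, each $\varepsilon_e$ is centered. On the support of $J_x$, its sub-Gaussian norm is $\lesssim\sigma^2\langle x\rangle^{2a}/\sqrt N$.

The edges split into $2d$ matchings, and the $\varepsilon_e$ within a matching are independent. Therefore

$$\|J_x\cdot\varepsilon\|_{L^\tau}+\|\Delta_{2,x}\|_{L^\tau}\lesssim\rho\,\langle x\rangle^{2a}\ell(\langle x\rangle)^{1/2}.$$

The term $\rho\langle x\rangle$ obeys the same bound, because $2a>1$. By the inequalities of Minkowski and Markov, with conditional probability at least $1-e^{-\tau}$,

$$S\lesssim\rho\sum_{k=1}^Kk^{2a-\beta+d-1}\ell(k)^{1/2}.\tag{3.4}$$

*Conclusion.* Since $2\pi/\delta\ge2\pi$, Poisson summation gives

$$f(t)=\phi(t)(\delta/2\pi)^d\sum_{\omega\in\delta\mathbb Z^d}f^{\rm ft}(\omega)e^{i\omega\cdot t}.$$

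The frequencies not estimated contribute $\lesssim K^{d-\beta}$ to the $\mathcal W$-norm. Hence $\|\hat f-f\|_{\mathcal W}\lesssim S+K^{d-\beta}$.

The right side of (3.4) is $\lesssim\bar\rho\sum_{k\le K}k^{\mu-(\beta-d)-1}$. Together with $K\asymp\bar\rho^{-1/\mu}$, this gives the first two cases. If $\mu<\beta-d$, the sum in (3.4) is bounded and $K^{d-\beta}\lesssim\rho$. ∎

### 3.2. Noise regularity and model parameters

The bounds of [3] are stated in terms of a quantity $\rho_N\ge\|r_y\|_\infty\sqrt{\tau/N}$, where $r_y(t,t')=\mathbb E\,y(t)y(t')$. On our class $\|f\|_\infty\asymp1$, so absolute and relative errors are comparable.

**Corollary 3.4 (The setting of [3]).** Let $f\in\mathcal F(\beta,A,R)$, and let $\eta$ take values in $H^s(D)$ with $s>d/2$. For small $\rho_N$, with probability at least $1-Ce^{-\tau}$, Algorithm 1 with $\gamma=0$ satisfies

$$\|\hat f-f\|_\infty\lesssim\rho_N^{\frac{\beta-1}{2\beta+1/2}}\quad(d=1),\qquad\|\hat f-f\|_\infty\lesssim\big(\rho_N\sqrt{\log(1/\rho_N)}\big)^{\frac{\beta-d}{2\beta}}\quad(d\ge2).$$

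Moreover, Theorem 3.3 applies for every $\gamma\le s$ allowed in Assumption 2.2, with $\sigma^2\asymp1\vee\mathbb E\|\eta\|^2_{H^s(D)}$.

*Proof.* By Cauchy–Schwarz, (2.1) holds with $\gamma=0$ and $\sigma^2=\mathbb E\|y\|_{L^2(D)}^2$. This number is at least $\|f\|_{L^2}^2\ge1$ and at most $2^d\|r_y\|_\infty$. Thus $\rho\le2^d\rho_N$. The last claim follows from $|\eta(g)|\lesssim\|\eta\|_{H^s(D)}\|g\|_{H^{-s}}$ and Fernique's theorem. ∎

**Corollary 3.5 (Squared-exponential noise).** Let $\eta$ have covariance $\sigma_0^2\exp(-\|t-t'\|_2^2/2\lambda^2)$.

(a) If $d=1$ and $\beta>5/2$, or if $d\ge2$ and $\beta>2d$, then Algorithm 1 with a suitable $\gamma$ attains the rate $N^{-1/2}$.

(b) Theorem 3.3 applies with $\gamma=0$ and $\sigma^2=1\vee(2\pi)^{d/2}\sigma_0^2\lambda^d$. In particular, that bound does not deteriorate as $\lambda\to0$.

*Proof.* The spectral density is $(2\pi)^{d/2}\sigma_0^2\lambda^de^{-\lambda^2\|\omega\|_2^2/2}$. This gives (b), and shows that (2.1) holds for every $\gamma$ with some $\sigma$. For (a), take $a$ slightly above $d/2$, so that $\mu<\beta-d$. ∎

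## 4. Minimax lower bounds

In this section the noise is Matérn, and the shifts have a fixed centered $C^\infty$ density supported in $[-\frac12,\frac12]^d$. The estimator may know this density. Constants may also depend on it and on $\sigma$.

### 4.1. Test signals and a dominating Gaussian experiment

Fix an even Schwartz function $\kappa\ge0$ with integral one that is the Fourier transform of a function supported in $[-\frac14,\frac14]^d$. Let $b$ be the multiple of $\langle\cdot\rangle^{-\beta}*\kappa$ with $b(0)=1$. Then $b\asymp b*\kappa\asymp\langle\cdot\rangle^{-\beta}$.

A *pattern* is a measurable $u:\mathbb R^d\to\mathbb C$ with $|u|\le1$ and $u(-\omega)=\overline{u(\omega)}$. It defines a signal $f_u$ by

$$f_u^{\rm ft}=b\,(u*\kappa),\qquad\text{so that}\qquad f_u(0)=(2\pi)^{-d}\int(b*\kappa)\,u.\tag{4.1}$$

The signal $f_u$ is real. It is supported in $[-\frac12,\frac12]^d$, being a convolution of two distributions supported in $[-\frac14,\frac14]^d$.

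Let $P_u$ be the law of one observation of $f_u$ when the stationary noisy field is observed on all of $\mathbb R^d$. This only adds information.

On the space of tuples $(\omega_1,\dots,\omega_n)\in(\mathbb R^d)^n$, $n\ge1$, define a finite measure $\Pi$ and functions $U_u$ by

$$d\Pi=\frac{C_2^{\,n}}{n!}\langle\omega_1+\dots+\omega_n\rangle^{-6a}\prod_{i=1}^n\langle\omega_i\rangle^{-2a}d\omega_i,\qquad U_u=\prod_{i=1}^nu(\omega_i).$$

**Lemma 4.1 (Moment bound).** If the constant $C_2$ is large enough, then for every pattern $u_0$ and all finitely supported real weights with $\sum_uw_u=0$,

$$\Big\|\sum_uw_u\frac{dP_u}{dP_{u_0}}\Big\|_{L^3(P_{u_0})}\le\Big\|\sum_uw_uU_u\Big\|_{L^2(\Pi)}.$$

In particular, $\chi^2(P_u,P_{u_0})\le\int|U_u-U_{u_0}|^2d\Pi$.

Let $K\ge1$. Call a tuple *active* if some entry has norm at least $K$. Call an active tuple *paired* if exactly two entries, denoted $\omega,\omega'$, have norm at least $K/2$. If $u=1$ on the open ball of radius $K$, then $U_u=1$ on inactive tuples, and $U_u=u(\omega)u(\omega')$ on paired ones.

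**Lemma 4.2 (Mass of $\Pi$).**

(a) The tuples with an entry in a measurable set $E$ have mass $\lesssim\int_E\langle\omega\rangle^{-4a}d\omega$.

(b) On paired tuples, $(\omega,\omega')$ has density $\lesssim\langle\omega\rangle^{-2a}\langle\omega'\rangle^{-2a}\langle\omega+\omega'\rangle^{-2a}$.

(c) The active tuples that are not paired have mass $\lesssim K^{2d-6a}$.

For a real pattern $u$, let $G_u$ be the law of $U_u$ plus white noise on $L^2(\Pi)$. Write $\operatorname{Aff}(P,P')=\int\sqrt{dP\,dP'}$. For a prior $\pi$, write $\pi P^N=\sum_u\pi(u)P_u^{\otimes N}$, and similarly for $G$.

**Lemma 4.3 (Gaussian comparison).** Let $\pi_+,\pi_-$ be priors on a finite set of real patterns that satisfy $\|U_u-1\|_{L^2(\Pi)}\le\varrho\le1$. Then

$$\operatorname{Aff}(\pi_+P^N,\pi_-P^N)\ge\operatorname{Aff}(\pi_+G^N,\pi_-G^N)-CN\varrho^3.$$

The error term does not depend on the number of patterns, which will be exponential in $K^d$.

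### 4.2. Optimality of the exponents

**Theorem 4.4 (Lower bounds).** Let $a>\max(d,3/2)$ and $R\ge0$, and let $A$ be sufficiently large in terms of $d,\beta,R$. There is $c>0$ such that, for all large $N$,

$$\inf_{\hat f}\sup_{f\in\mathcal F(\beta,A,R)}\mathbb P\Big(\|\hat f-f\|\ge c\,N^{-\frac12\min\{1,\,(\beta-d)/\mu\}}\Big)\ge c$$

in each of the following cases:

(i) The norm is $\|\cdot\|_\infty$, and either $R>0$ or $d\le2$.

(ii) The norm is $\|\cdot\|_{\mathcal W}$, with no restriction on $R$ or $d$.

*Proof.* We use the standard fact that two laws with bounded Kullback–Leibler or $\chi^2$ divergence have testing error bounded away from zero [14, Chapter 2].

The patterns below equal $1$ on the open ball of radius $K$, where $K$ grows like a power of $N$. Hence $f_u^{\rm ft}(0)=1+O(K^{-m})$ for every $m$. Dividing $f_u$ by this real number changes the signal in $\|\cdot\|_{\mathcal W}$ by less than any power of $N$. The same holds for the law of the sample in total variation, as one sees by conditioning on the shifts. We may therefore ignore the constraint $f^{\rm ft}(0)=1$.

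*Step 1: the parametric bound.* Consider the signals with transforms $b(\omega)$ and $b(\omega)(1-N^{-1/2}\sin^2(\omega^{(1)}/8))$, where $\omega^{(1)}$ is the first coordinate. Both lie in $\mathcal F(\beta,A,0)$. Their values at zero differ by $\gtrsim N^{-1/2}$. The Kullback–Leibler divergence of the samples is bounded, even if the shifts are revealed. This gives the lower bound $N^{-1/2}$.

*Step 2: a slowly varying phase.* Fix a nonzero smooth odd function $\vartheta$ supported in $\{1\le\|\omega\|_2\le2\}$, with $|\vartheta|\le\pi/3$. Let $u(\omega)=e^{i\vartheta(\omega/K)}$. Then $\operatorname{Re}(u*\kappa)\ge\frac12$, so $f_u\in\mathcal F(\beta,A,0)$. By (4.1),

$$f_1(0)-f_u(0)=(2\pi)^{-d}\int(b*\kappa)(\omega)\big(1-\cos\vartheta(\omega/K)\big)d\omega\gtrsim K^{d-\beta}.$$

On paired tuples, oddness of $\vartheta$ gives $|U_u-1|\lesssim\|\omega+\omega'\|_2/K$. Our hypothesis implies $2a>d+2$, so Lemmas 4.1 and 4.2 give

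$$\chi^2(P_u,P_1)\lesssim K^{2d-6a}+K^{d-4a-2}\int\langle\xi\rangle^{2-2a}d\xi\lesssim K^{d-4a-2}.$$

Taking $K=N^{1/(4a+2-d)}$ yields the supremum-norm lower bound

$$c\,N^{-(\beta-d)/(4a+2-d)}.\tag{4.2}$$

With Step 1, this proves (i) and (ii) for $d\le2$.

For the remaining steps let $d\ge3$, so that $2\mu=4a$. Choose $L\ge1$ with $\int_{\|\xi\|_\infty\ge L/4}\kappa\le\frac18$. We use patterns equal to a real constant $u_j=u_{-j}$ on each cube $I_j=L(j+(-\frac12,\frac12)^d)$, $j\in\mathbb Z^d$. On the concentric cube $I_j'$ of half the side length,

$$|u*\kappa-u_j|\le\tfrac18\sup|u-u_j|.\tag{4.3}$$

Call $j$ *inner* if $\|j\|_\infty\le K$, *middle* if $K<\|j\|_\infty\le2K$, and *outer* otherwise.

*Step 3: the norm $\|\cdot\|_{\mathcal W}$.* We use Assouad's argument with $K=\lceil N^{1/(4a)}\rceil$. Draw the middle values uniformly from $\{\frac12,1\}$, independently up to the symmetry $u_j=u_{-j}$. Set all other values to $1$. These signals lie in $\mathcal F(\beta,A,0)$.

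Changing one value costs $\chi^2\lesssim K^{-4a}\le1/N$ per observation, by Lemmas 4.1 and 4.2(a). So any decoder gets each value wrong with probability bounded below. It follows that, with probability bounded below, it gets $\gtrsim K^d$ values wrong.

Given $\hat f$, decode $u_j$ by rounding the average of $\operatorname{Re}\hat f^{\rm ft}/b$ over $I_j'$ to the nearer of $\frac12$ and $1$. By (4.3), each mistake contributes $\gtrsim K^{-\beta}$ to $\|\hat f-f_u\|_{\mathcal W}$. This gives the lower bound $K^{d-\beta}$ and proves (ii).

*Step 4: two priors for the supremum norm.* Let $R>0$ and $K=\lceil(N/\epsilon_0)^{1/(4a)}\rceil$, where $\epsilon_0$ is a small constant. Under $\pi_\pm$:

- the inner values equal $1$;
- the middle values are uniform signs, independent up to symmetry;
- all outer values equal $\pm1$.

By (4.3), $|u*\kappa|\ge\frac34$ on every $I_j'$. Hence $f_u\in\mathcal F(\beta,A',L\sqrt d)$ for a constant $A'$. Lemma 2.4, applied with $r$ so small that every ball of radius $R$ contains a cell, gives $f_u\in\mathcal F(\beta,A,R)$.

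In the formula (4.1) for $f_u(0)$, the inner cubes contribute a fixed number. The outer cubes contribute $\pm t_K$, with $t_K\asymp K^{d-\beta}$. The middle cubes contribute a centered variable of variance $\lesssim K^{d-2\beta}=o(t_K^2)$. An estimate with error below $t_K/2$ therefore identifies the prior, outside an event of probability $o(1)$. It remains to show that

$$\operatorname{Aff}(\pi_+P^N,\pi_-P^N)\to1.$$

By Lemma 4.2(a), we may take $\varrho^2\asymp K^{d-4a}$ in Lemma 4.3. Then $N\varrho^3\lesssim K^{3d/2-2a}\to0$. Since $\operatorname{Aff}\ge1-\operatorname{TV}$, it suffices to prove that $\operatorname{TV}(\pi_+G^N,\pi_-G^N)\to0$.

*Step 5: percolation.* By sufficiency, the Gaussian experiment consists of $\sqrt N\,U_u$ plus white noise. Let $K_1=K/\log^2K$. Replace the mean by zero on two sets: the active unpaired tuples, and the paired tuples with $(\omega,-\omega')\in I_j\times I_{j'}$ and $\|j-j'\|_\infty>K_1$. By Lemma 4.2(b,c), the squared norm of this change is

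$$\lesssim N\big(K^{2d-6a}+K^{d-4a}K_1^{d-2a}\big)\lesssim K^{2d-2a}(\log K)^{4a}\to0,$$

because $a>d$. So the laws change by $o(1)$ in total variation.

What remains is equivalent to independent observations

$$X_{jj'}\sim\mathcal N(\lambda_{jj'}u_ju_{j'},1),\qquad\|j-j'\|_\infty\le K_1,$$

where Lemma 4.2(b) gives $0\le\lambda_{jj'}\lesssim\sqrt{\epsilon_0}\,\langle j-j'\rangle^{-a}$.

We can write $\mathcal N(\pm\lambda,1)=(1-q)\nu_0+q\nu_\pm$ for probability measures $\nu_0,\nu_\pm$, where $q\le\lambda$ is the total variation distance of the two Gaussians. The observations can therefore be simulated from the following data. Each edge $(j,j')$ is declared open with probability $q_{jj'}\le\lambda_{jj'}$, independently of the other edges and of $u$. The products $u_ju_{j'}$ are revealed on open edges.

Identify $j$ with $-j$. Suppose no open path joins an inner index to an outer one. Flip the signs of all outer indices and of all indices connected to them. This maps $\pi_+$ to $\pi_-$ and preserves every revealed product. Hence the total variation distance is at most the probability that such a path exists.

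Since $a>d$, the expected number of open edges at any index is at most $C\sqrt{\epsilon_0}\sum_j\langle j\rangle^{-a}\le\frac12$ for small $\epsilon_0$. A path from an inner index to an outer one has at least $K/K_1=\log^2K$ steps. Counting self-avoiding paths bounds the probability by $(2K+1)^d\,2^{-\log^2K}$, which tends to zero. This completes the proof of (i). ∎

When $\gamma>d$, Matérn noise takes values in $H^s(D)$ for some $s>d/2$. In that case the noise in Theorem 4.4 satisfies the standing assumption of [3].

## 5. Conclusions

For Matérn noise, $\beta-\gamma>\max(d,3/2)$ and large $A$, Theorems 3.3 and 4.4 determine the minimax supremum-norm exponent over $\mathcal F(\beta,A,R)$ for every $R>0$ and every $d$. Two moments suffice to attain it. For $d=1$ and $\mu\ne\beta-1$, the bounds agree up to constants. Over the nonvanishing class of [3], the same exponent is optimal in supremum norm for $d\le2$, and in $\|\cdot\|_{\mathcal W}$ for all $d$.

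Three questions are not settled here.

1. A logarithmic gap remains when $d\ge2$ and $\mu>\beta-d$, and at the boundary $\mu=\beta-d$.
2. For $d\ge3$ and the nonvanishing class, our supremum-norm lower bound is only the larger of (4.2) and $cN^{-1/2}$.
3. For $d/2<\beta-\gamma\le\max(d,3/2)$, the upper bound holds, but we make no claim of optimality.

## Appendix A. Supplementary material for Section 2

**Proof of Lemma 2.3.** We use two facts about the Lipschitz domain $\Omega=\operatorname{int}D$ [12, Theorems 3.29, 3.30 and 3.33].

- For $\gamma\ge0$ with $\gamma-\frac12\notin\mathbb Z$, restriction maps $\{v\in H^\gamma(\mathbb R^d):\operatorname{supp}v\subset D\}$ isomorphically onto the closed subspace $H_0^\gamma(\Omega)$ of $H^\gamma(\Omega)$.
- The dual of $H^\gamma(\Omega)$ is the closure of $C_c^\infty(\Omega)$ in $H^{-\gamma}(\mathbb R^d)$.

Let $T:H^\gamma(\Omega)\to H^\gamma(\mathbb R^d)$ be orthogonal projection onto $H_0^\gamma(\Omega)$, followed by extension by zero. This map is bounded. Since $a>d/2$, the shifted signals are bounded in $H^\gamma(\mathbb R^d)$, and $T$ recovers each from its restriction.

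By (2.1), the map $g\mapsto y(g)$ extends by continuity in $L^2(\mathbb P)$ to the dual of $H^\gamma(\Omega)$. Each value is an almost sure limit along a deterministic, rapidly convergent sequence of test functions, so it is a statistic. Define $\tilde y(g)=y(T^*g)$ and $\tilde\eta(g)=\eta(T^*g)$, extended complex linearly. Then

$$\tilde y(g)=\int f(t-\zeta)g(t)\,dt+\tilde\eta(g),\qquad\mathbb E|\tilde\eta(g)|^2\lesssim\sigma^2\|g\|_{H^{-\gamma}}^2.$$

Take $g_\omega(t)=\phi(t)e^{-i\omega\cdot t}$ and $\tilde y^{\rm ft}(\omega)=\tilde y(g_\omega)$. The map $\omega\mapsto g_\omega$ is smooth in $L^2$, with bounded derivatives. So the field has a smooth version, and (a) follows.

For (b), let $g=\sum c_\omega g_\omega$ be a finite sum over $\delta\mathbb Z^d$. Since $\sum_\omega|\phi^{\rm ft}(\xi+\omega)|\le C_\delta$, Cauchy–Schwarz gives

$$|g^{\rm ft}(\xi)|^2\le C_\delta\sum_\omega|c_\omega|^2|\phi^{\rm ft}(\xi+\omega)|.$$

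Integrate against $\langle\xi\rangle^{-2\gamma}\le\langle\omega\rangle^{-2\gamma}\langle\xi+\omega\rangle^{2\gamma}$. For $C_1$ large, this yields

$$\operatorname{Var}\operatorname{Re}\sum_\omega c_\omega\tilde\eta^{\rm ft}(\omega)\le\frac12\sum_\omega|c_\omega|^2s(\omega)^2=\operatorname{Var}\operatorname{Re}\sum_\omega c_\omega s(\omega)Z(\omega).$$

Regard both noise vectors as real Gaussian vectors. The difference of their covariance matrices is then known and positive semidefinite. Add to each observation an independent Gaussian vector with this covariance. ∎

**Proof of Lemma 2.4.** Suppose the claim fails. Then there are $M_m\to\infty$, signals $f_m$ in the class, and indices $x_m$ with the following property. The entire functions

$$g_m(z)=\langle rx_m\rangle^\beta f_m^{\rm ft}(rx_m+z)$$

have maximum modulus tending to zero on the grids $(r/M_m)\mathbb Z^d\cap[-r/2,r/2]^d$.

Assumption 2.1 gives $|g_m(\xi)|\le A\langle\xi\rangle^\beta$ on $\mathbb R^d$, and $\max_{\|\xi\|_2\le R}|g_m(\xi)|\ge1/A$. Since $\phi=1$ on the support of $f_m$,

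$$g_m(z)=(2\pi)^{-d}\int g_m(\xi)\phi^{\rm ft}(z-\xi)\,d\xi,\qquad z\in\mathbb C^d.$$

Hence the $g_m$ are locally uniformly bounded on $\mathbb C^d$. By Montel's theorem, a subsequence converges locally uniformly to an entire function. The grids become dense, so the limit vanishes on a real cube, and therefore everywhere. This contradicts the lower bound $1/A$. ∎

**Proof of Lemma 2.5.** For $z,z'\in V_k$, fix a coordinatewise monotone lattice path from $z$ to $z'$ that stays within distance $\sqrt d$ of the segment. It lies in $V_k$ and has length at most $2dk$.

Let $X$ be uniform on $V_k$. Follow the path from $0$ to $X$, and then the reverse of the path from $x$ to $X$. Let $J_x(e)$ be the expected signed number of traversals of $e$. The first two properties hold for each such path, and hence in expectation.

The path from $z$ to $X$ can visit $v\ne z$ only if $X$ lies within distance $Ck/\langle v-z\rangle$ of the line through $z$ and $v$. This has probability $\lesssim\langle v-z\rangle^{1-d}$. So an edge at $v$ satisfies $|J_x(e)|\lesssim\langle v\rangle^{1-d}+\langle v-x\rangle^{1-d}$. Summing over shells gives

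$$\sum_eJ_x(e)^2\lesssim\sum_{m=1}^{2k}m^{d-1}m^{2-2d}\lesssim\ell(k).\qquad∎$$

## Appendix B. Supplementary material for Section 3

**Proof of Lemma 3.1.** The mean of $\check\Psi$ is $\Psi(\omega,\omega')=f^{\rm ft}(\omega)\overline{f^{\rm ft}(\omega')}p^{\rm ft}(\omega-\omega')$. The shifts are centered, so $\nabla_1\Psi(\omega,\omega)=\nabla f^{\rm ft}(\omega)\overline{f^{\rm ft}(\omega)}$. Also $\Psi(\omega,\omega)\ge\frac14$ on $B$. As in [3, Theorem 2.1],

$$\int_0^1\frac{\nabla_1\Psi(t\omega,t\omega)\cdot\omega}{\Psi(t\omega,t\omega)}dt$$

is therefore a logarithm of $f^{\rm ft}(\omega)$ for $\omega\in B$.

At each fixed $\omega\in B$, the variable $\tilde y^{\rm ft}(\omega)$ and its gradient have sub-Gaussian norm $\lesssim\sigma$. Consider the sample mean of $\tilde y^{\rm ft}(\omega)$, together with $\check\Psi(\omega,\omega)$, $\nabla_1\check\Psi(\omega,\omega)$ and $p_2(\omega)$. By Bernstein's inequality, each deviates from its mean by $\lesssim\sigma^2(\sqrt{\tau/N}+\tau/N)\lesssim\rho$ in $L^\tau$.

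Because the denominator is truncated at $\frac14$, the error of the integrand in Step 1 is $\lesssim\|\nabla_1\check\Psi-\nabla_1\Psi\|_2+|\check\Psi-\Psi|$. By Minkowski's inequality, the integral also has error $\lesssim\rho$ in $L^\tau$.

Now apply Markov's inequality at the boundedly many points of $B\cap\delta\mathbb Z^d$. Since $\mathbb E\tilde y^{\rm ft}=f^{\rm ft}p^{\rm ft}$ and $|f^{\rm ft}|\ge\frac12$ on $B$, both $\hat p$ and $p_2$ are within $C\rho$ of $p^{\rm ft}$ with the stated probability. ∎

**Proof of Lemma 3.2.** (a) On the cells involved, $|f^{\rm ft}|+s\lesssim\sigma\langle x\rangle^{-\gamma}$. Given the shifts, the variables $\langle x\rangle^{2\beta}Y_n(\omega)\overline{Y_n(\omega')}$ are thus independent, with sub-exponential norm $\lesssim\sigma^2\langle x\rangle^{2a}$. We have $\sigma^2\langle x\rangle^{2a}\ge1$, so for $t\le1$ Bernstein's inequality is in its Gaussian range. A union bound over the pairs gives the claim. For $t\ge1$ the probability is zero.

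(b) Let $v,v'\in\mathbb C^N$ be the conditional means of $(Y_n(\omega))_n$ and $(Y_n(\omega'))_n$. Multiplying the second vector by a unit scalar changes neither the ratio in question nor the law of its noise. So we may assume that $\sum_nv_n\overline{v'_n}>0$.

The Gram matrix of $v,v'$ is then real. Hence both vectors have real coordinates in some orthonormal basis of $\mathbb C^N$. Complex conjugation in that basis fixes $v$ and $v'$, preserves the joint law of the two independent noise vectors, and conjugates inner products. Thus $\hat\Psi_j/\Psi_j$ has the same law as its conjugate. It is real with probability zero, so its principal argument is symmetric. ∎

## Appendix C. Supplementary material for Section 4

**Proof of Lemma 4.1.** After whitening, an observation is $F_u(\cdot-\zeta)$ plus white noise on $\mathbb R^d$, where

$$F_u^{\rm ft}=\sigma^{-1}(1+\|\omega\|_2^2)^{\gamma/2}\,b\,(u*\kappa),\qquad\|F_u\|_{L^2}\lesssim1.$$

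Let $W$ be the law of white noise, and let $\mathcal I_n$ be the $n$-fold Wiener integral. Then

$$\mathcal L_u:=\frac{dP_u}{dW}=\mathbb E_\zeta\exp\big(\mathcal I_1(F_u(\cdot-\zeta))-\tfrac12\|F_u\|_{L^2}^2\big)=\sum_{n\ge0}\frac1{n!}\mathcal I_n\big(\mathbb E_\zeta F_u(\cdot-\zeta)^{\otimes n}\big).$$

By Jensen's inequality, $\mathcal L_{u_0}\ge c\exp\mathcal I_1(\mathbb E_\zeta F_{u_0}(\cdot-\zeta))$. So $\|1/\mathcal L_{u_0}\|_{L^8(W)}\lesssim1$. With $X=\sum w_u\mathcal L_u$, Hölder's inequality gives

$$\|X/\mathcal L_{u_0}\|_{L^3(P_{u_0})}^3=\mathbb E_W|X|^3\mathcal L_{u_0}^{-2}\lesssim\|X\|_{L^4(W)}^3.$$

Gaussian hypercontractivity [9, Chapter 5] states that $\|X\|_{L^4}^2\le\sum_n3^n\|X_n\|_{L^2}^2$, where $X_n$ is the component of $X$ in the $n$th chaos. Here $X_0=\sum w_u=0$. The Wiener isometry and Plancherel's theorem give

$$\|X\|_{L^4(W)}^2\le\sum_{n\ge1}\frac{C^n}{n!}\int\Big|p^{\rm ft}\Big(\sum_i\xi_i\Big)\Big|^2\,\Big|\sum_uw_u\prod_i(u*\kappa)(\xi_i)\Big|^2\prod_i\langle\xi_i\rangle^{-2a}d\xi_i.$$

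Since $\kappa$ is a probability density, Jensen's inequality bounds the middle factor by

$$\int\Big|\sum_uw_uU_u(\omega_1,\dots,\omega_n)\Big|^2\prod_i\kappa(\xi_i-\omega_i)\,d\omega_i.$$

The shift density is smooth, so $|p^{\rm ft}|^2\lesssim\langle\cdot\rangle^{-6a}$. Moreover, $\langle\xi+\xi'\rangle\le\langle\xi\rangle\langle\xi'\rangle$ implies

$$\Big\langle\sum_i\xi_i\Big\rangle^{-6a}\prod_i\langle\xi_i\rangle^{-2a}\le\Big\langle\sum_i\omega_i\Big\rangle^{-6a}\prod_i\langle\omega_i\rangle^{-2a}\langle\xi_i-\omega_i\rangle^{8a}.$$

Integration over the $\xi_i$ costs a factor $(\int\kappa\langle\cdot\rangle^{8a})^n$. As $n\ge1$, all constants can be absorbed in $C_2^n$. ∎

**Proof of Lemma 4.2.** Put $\psi=\langle\cdot\rangle^{-2a}$. Since $2a>d$, we have $\psi*\psi\le C\psi$. Among $n$-tuples, any $k$ specified entries therefore have joint density at most

$$\frac{C^n}{n!}\,\psi(\omega_1)\cdots\psi(\omega_k)\,\psi(\omega_1+\dots+\omega_k).\tag{C.1}$$

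Summing over $n$ and over the positions of the entries, with $k=1$ and $k=2$, gives (a) and (b).

For (c), take an active $n$-tuple that is not paired, and put $t=K/(2n)$. We claim that either three entries have norm at least $t$, or $\|\sum_i\omega_i\|_2\ge t$.

Suppose the first alternative fails. Then exactly one entry has norm at least $K/2$, and its norm is at least $K$. The remaining entries, if any, have total norm at most $K/2+(n-2)t=K-2t$. This proves the claim.

The second alternative has mass at most $C^nt^{-6a}/n!$. For the first, use (C.1) with $k=3$, bound $\psi(\omega_3)$ by $t^{-2a}$, and integrate over $\omega_3$ first. This gives mass at most $n^3C^nt^{-2a}t^{2(d-2a)}/n!$. Summing over $n$ proves (c). ∎

**Proof of Lemma 4.3.** We use Lindeberg's replacement method, changing one observation at a time from $G$ to $P$. All likelihood ratios are taken with respect to the pattern $u\equiv1$.

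Two consecutive hybrid experiments share $N-1$ observations. Let $\Lambda_\pm$ be their mixture likelihood ratios, and let $w^\pm$ be the corresponding posterior distributions on patterns. Let $h_u$ be the likelihood ratio of the remaining observation minus one, and put $h_\pm=\sum_uw_u^\pm h_u$. The affinity of either hybrid is

$$\mathbb E\Big[\sqrt{\Lambda_+\Lambda_-}\;\mathbb E'\sqrt{(1+h_+)(1+h_-)}\Big],$$

where $\mathbb E'$ integrates over the remaining observation.

For $x,y\ge-1$,

$$\Big|\sqrt{(1+x)(1+y)}-1-\frac{x+y}2+\frac{(x-y)^2}8\Big|\le C(|x|^3+|y|^3).$$

Near the origin this is Taylor's formula, and elsewhere the left side grows at most quadratically. Since $\mathbb E'h_\pm=0$, the inner expectation equals

$$1-\tfrac18\mathbb E'(h_+-h_-)^2+O\big(\|h_+\|_{L^3}^3+\|h_-\|_{L^3}^3\big).$$

Put $m=\|\sum_u(w_u^+-w_u^-)U_u\|_{L^2(\Pi)}$.

- For a $P$-observation, Lemma 4.1 gives $\|h_\pm\|_{L^3}\le\varrho$ and $\mathbb E'(h_+-h_-)^2\le m^2$.
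- For a $G$-observation, each $1+h_u$ is lognormal with mean one and log-variance at most $\varrho^2$, so $\|h_\pm\|_{L^3}\le C\varrho$. Projection onto the first chaos gives $\mathbb E'(h_+-h_-)^2\ge m^2$.

So replacing $G$ by $P$ lowers the inner expectation by at most $C\varrho^3$. Since $\mathbb E\sqrt{\Lambda_+\Lambda_-}\le1$, the $N$ replacements lower the affinity by at most $CN\varrho^3$. ∎
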